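\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\1}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Learning Rates for Ridge Regression\\ with Random Forest Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fitted Random Forest defines a kernel, and hence a reproducing kernel Hilbert space (RKHS), that depends on the responses. We give learning rates for ridge regression in this space when one sample is used both to grow the trees and to fit the ridge. An oracle inequality, valid for every splitting rule, reduces the problem to approximation. For Breiman's forests with unmodified CART splits and subsamples of size $n^{o(1)}$, ridge regression is consistent for every bounded regression function. For functions with bounded mixed derivatives its error is $n^{-2/3+o(1)}$ in every dimension, which is the minimax exponent. With subsamples of size proportional to $n$, no dimension-free rate is possible. For Extra-Trees of bounded depth and sparse monotone regression functions, feature subsampling gives the rate $n^{-2/3}$ up to logarithms, even in dimensions where every kernel chosen without the responses is inconsistent. If instead at least $r\geq4$ relevant variables compete at each node, the exact exponent drops to $6/(r+6)$.
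\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Random Forests} \citep{Bre01} and \emph{Extra-Trees} \citep{GEW06} are usually regarded as predictors, but they also learn a representation of the covariates: two points are similar when they often share a small leaf. \citet{DDD25} study the RKHS that this similarity generates. They show that the forest predictor is the negative gradient of the empirical risk at the origin of this space, and they put forward the data-dependence of its geometry as an explanation for the success of tree ensembles.

Their results are structural, and they leave the statistical question open. How well can a regression function be learned in the RKHS of a fitted forest, and is the learned kernel better than one fixed in advance? The usual theory of kernel methods does not answer this. The kernel has already seen the noise in the responses, and nothing guarantees that greedy splits generate a space containing a good approximation of the regression function.

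\subsection{Ridge regression with a forest kernel}

Let $(X_i,Y_i)_{1\leq i\leq n}$ be a sample in $[0,1]^p\times\mathbb{R}$ with empirical distribution $\P_n$, and let $\Pi$ be the partition produced by a randomized tree. We write $\mathbb{P}_\Pi$ and $\E_\Pi$ for probability and expectation over the trees, given the data. The Random Forest kernel is
\[
k(z,z')=\E_\Pi\Big[\sum_{A\in\Pi}\frac{\1_A(z)\1_A(z')}{\P_n(A)}\Big],
\]
and $\cH$ denotes its RKHS. We study the estimator
\begin{equation}\label{eq:ridge}
\hat F_\lambda=\operatorname*{arg\,min}_{F\in\cH}\ \frac1n\sum_{i=1}^n(Y_i-F(X_i))^2+\lambda\|F\|_\cH^2 .
\end{equation}
It keeps the partitions and refits all leaf values jointly. Its fitted values are $W(W+\lambda I)^{-1}Y$, where $W=(k(X_i,X_j)/n)_{i,j}$ is the weight matrix of the forest.

\subsection{Contributions}

We work with Gaussian noise and squared $L^2$ error, and omit logarithmic factors in this summary.
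\begin{itemize}
\item \textbf{An oracle inequality for all forests.} Theorem~\ref{thm:oracle} bounds the error of $\hat F_\lambda$ simultaneously for all splitting rules, without sample splitting.

\item \textbf{A dimension-free minimax rate for Breiman's kernel.} If CART trees are grown on subsamples of size $n^{o(1)}$, then $\hat F_\lambda$ is consistent for every bounded regression function, and has error $n^{-2/3+o(1)}$ when the mixed derivatives are bounded (Theorem~\ref{thm:breiman}). We assume no additivity, no impurity decrease condition and no source condition. Some restriction on the subsample size is necessary (Theorem~\ref{thm:large}).

\item \textbf{The gain from learning the kernel.} For sparse monotone regression functions, the Extra-Trees kernel with feature subsampling gives the rate $n^{-2/3}$ even if $p$ is a large power of $n$. Every kernel chosen without the responses then has worst-case error bounded away from zero (Theorem~\ref{thm:extra} and Remark~\ref{rk:fixed}).

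\item \textbf{The exact cost of greedy splits.} If the smallest possible number of relevant candidates at a node is $r\geq4$, the rate for Extra-Trees is $n^{-6/(r+6)}$. The matching lower bound holds for each regression function in the model and allows data-driven tuning (Theorem~\ref{thm:extra}).
\end{itemize}

\subsection{Related works}

Forest kernels were studied by \citet{DG14} and \citet{Sco16}, and in the normalized form used here by \citet{VKWW25} and \citet{DDD25}. Refitting a tree ensemble is an established practice \citep{FP03,RCWS15}. \citet{FP03} observed empirically that it works well with small subsamples, and Theorems~\ref{thm:breiman} and~\ref{thm:large} give a reason for this.

The closest theoretical results concern kernels that do not depend on the responses. \citet{SHL24} obtain the rate $n^{-2/3}$ with a kernel built from orthant indicators, and \citet{MH26} identify the RKHS of the Gaussian process limit of BART as a tensor product Sobolev space. Joint ridge fits on randomly grown trees are also considered in the preprint \citet{Refit}. \citet{KG26} obtain the rate $n^{-2/3}$ by constrained least squares over all sums of trees, with no greedy construction.

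For greedy forests, known guarantees concern the averaged predictor. They use additivity \citep{SBV15}, sufficient impurity decrease \citep{CVFL22}, or a source condition together with an assumption on the spectral gain of the splits \citep{VW26}. \citet{TAY22} show that honest single trees cannot beat $n^{-2/(s+2)}$ on additive functions of $s$ variables. We know of no earlier minimax rate, and no exact rate, for regression in the RKHS of a greedily fitted forest.

Several tools are borrowed. Lemma~\ref{lem:noise} uses a projection argument in the spirit of \citet{DHL17}. Representing a function by importance weighting is standard for random features \citep{RR08}. That greedy splits avoid cutting a run of equal responses goes back to \citet{FI92}. The proof of Theorem~\ref{thm:large} uses the concentration of CART thresholds \citep{BY02} and the balancing of split counts \citep{MFLL26}, which we control by a potential of the kind used for balanced allocations \citep{PTW15}.

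\subsection{Outline}

Section~\ref{sec:general} gives the framework and the oracle inequality. Section~\ref{sec:models} treats Breiman's forests and Extra-Trees, and Section~\ref{sec:discussion} discusses the scope of the results. The proofs are in Sections~\ref{sec:proofs1} and~\ref{sec:proofs2}, with one concentration lemma in the Appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the norm of $L^2([0,1]^p,\rmd x)$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Hyperrectangles $[v,w\rangle$ are products of intervals that are closed on the left and open on the right, except at $1$. The volume of $A$ is $|A|$ and its side lengths are $\ell_1,\dots,\ell_p$. For $u\in[0,1]$, let $\bar u=\min(u,1-u)$. We set $x_{-1}=(x_2,\dots,x_p)$ and $L=(\log n)^2$.

The constants $c,C>0$ depend only on the fixed parameters of the model and may change from line to line. We write $u\lesssim v$ for $u\leq C(\log n)^Cv$, and $u\asymp v$ for $cv\leq u\leq Cv$. All statements are for $n$ large enough. ``With high probability'' means with probability tending to one.

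\section{Ridge regression in the RKHS of a fitted forest}\label{sec:general}

\subsection{Framework}

The observations are independent copies of $(X,Y)$, and we make the following assumption.
\begin{enumerate}[label=$(A_0)$]
\item\label{A0} $Y=f(X)+\eps$, where $|f|\leq B$, $X$ has a density with values in $[c_0,1/c_0]$, and $\eps\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.
\end{enumerate}

\begin{definition}
A \emph{forest} is a random partition $\Pi$ of $[0,1]^p$ into hyperrectangles, called leaves, each containing at least one $X_i$. Its distribution may depend on the data in any way. For a finite ensemble, $\Pi$ is drawn uniformly among the trees.
\end{definition}

We use the following description of the RKHS:
\begin{equation}\label{eq:norm}
\|F\|_\cH^2=\min\big\{\E_\Pi\|T\|_n^2\ :\ F=\E_\Pi[T],\ T\text{ constant on the leaves of }\Pi\big\},
\end{equation}
where $\cH$ consists of the functions with such a representation of finite cost. When $T=\sum_{A\in\Pi}c(A)\1_A$ for a function $c$ of the leaf alone, this is the representation in \citet[Section~2.3]{DDD25}. Leaf values may also depend on the rest of the randomization: replacing them by their conditional mean given the leaf preserves $F$ and, by Jensen's inequality, does not increase the cost.

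Two numbers measure the complexity of a forest. Let $\omega_j(x,A)$ be the distance from $x_j$ to those endpoints of the $j$-th side of $A$ that lie in $(0,1)$, with $\omega_j=1$ if there is none, and let $\omega=\prod_j\omega_j$. Set
\[
\kappa=\E_\Pi\Big[\sum_{A\in\Pi}\frac1{\P_n(A)}\Big],\qquad
\chi=\sup_{x}\sup_{t\geq1/n}\frac1{nt}\,\E_\Pi\Big[\sum_{A\in\Pi}\frac{\1_{\{\omega(x,A)\leq t\}}}{\P_n(A)}\Big].
\]
We always have $\kappa\geq1$ and $\kappa/n\leq\chi\leq\kappa$. The number $\chi$ is small when the corners of the leaves are spread out.

\subsection{An oracle inequality}

\begin{theorem}\label{thm:oracle}
Assume \ref{A0}. There is a constant $C$ such that, with high probability, for all forests and all $\lambda\in[(\log n)^C\chi/n,\,1]$ simultaneously,
\[
\|\hat F_\lambda-f\|^2\leq C\inf_{F\in\cH}\Big\{\|F-f\|^2+\|F-f\|_n^2+\lambda\|F\|_\cH^2\Big\}+\frac{(\log n)^C}{n}\sqrt{\frac\kappa\lambda}.
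\]
\end{theorem}

Apart from $\kappa$ and the logarithms, the last term is the variance of a first-order smoothing spline in \emph{one} variable. It is not increased by the dependence of the partitions on the noise. What remains is the approximation term, and this depends on the algorithm.

\section{Learning rates for specific models}\label{sec:models}

Let $\cW_p(B)$ be the class of functions on $[0,1]^p$ whose mixed derivatives $\partial_Jf=(\prod_{j\in J}\partial_j)f$, for all $J\subset\{1,\dots,p\}$, are continuous and bounded by $B$. Interactions of every order are allowed. Since the class contains a ball of $C^1$ functions of one variable, no estimator has worst-case error of smaller order than $n^{-2/3}$ on it \citep{Sto82}.

Both algorithms score a split $A=A_0\cup A_1$, on a sample of size $m$, by the impurity decrease
\[
\Delta_m=\frac{\P_m(A_0)\P_m(A_1)}{\P_m(A)}\,(\bar Y_{A_0}-\bar Y_{A_1})^2 .
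\]
Here $\bar Y_{A_i}$ is the mean response in $A_i$, and $\Delta_m=0$ if a child is empty. We write $\Delta$ for the population version, and $(j,u)$ for the split of coordinate $j$ at relative position $u\in(0,1)$.

\subsection{Breiman's forests}

Each tree is grown on $a$ observations drawn without replacement. Every node containing at least two of them is split. To do so, $q$ coordinates are drawn uniformly without replacement, and $\Delta_a$ is maximized over these coordinates and over the midpoints between consecutive values in the node. Ties are broken uniformly at random. The forest has $M\leq\infty$ independent trees, and $1\leq q\leq p$ are fixed.

The key fact is that such a tree, given suitable leaf values, is an almost unbiased estimate of any smooth function, whatever the regression function that drives the splits.

\begin{proposition}\label{prop:representation}
Assume \ref{A0} and $p+2\leq a\leq n^{1/4}$. Let $H\in\cW_p(1)$. A tree grown on $a$ independent observations can be given leaf values, depending on these observations and on its randomization, such that the resulting function $T$ satisfies
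\[
\sup_x|\E[T(x)]-H(x)|\lesssim a^{\beta_0}/n,\qquad \E\|T\|_\infty^2\lesssim a^{\beta_0},
\]
where $\beta_0$ depends only on $p$.
\end{proposition}

\begin{theorem}\label{thm:breiman}
Assume \ref{A0}. There is $\beta\geq1$, depending only on $p$, such that the following holds for $\lambda=n^{-2/3}$, $M\geq n^{2/3}$ and $p+2\leq a\leq n^{1/(4\beta)}$.
\begin{enumerate}[i)]
\item If $f\in\cW_p(B)$, then with high probability, uniformly over the class,
\[
\|\hat F_\lambda-f\|^2\lesssim a^\beta n^{-2/3}.
\]
\item For every bounded measurable $f$, $\|\hat F_\lambda-f\|\to0$ in probability.
\end{enumerate}
\end{theorem}

The rate is thus minimax up to logarithms when $a$ is at most a power of $\log n$, and it has the minimax exponent when $a=n^{o(1)}$. The theorem covers functions such as $\prod_j(x_j-\frac12)$, for which no split of the root decreases the population impurity when $p\geq2$.

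With large subsamples the thresholds concentrate, and the space itself becomes too poor.

\begin{theorem}\label{thm:large}
Assume \ref{A0} with $X$ uniform and $f(x)=x_1+\dots+x_p$, and let $M=\infty$. Fix $K>0$ and set
\[
\gamma=\frac{28\,(2K+6)}{q\log_2(1+p/q)}.
\]
If $n^\gamma\leq a\leq n$, then with high probability
\[
\inf\big\{\|F-f\|^2:\ \|F\|_\cH\leq n^K\big\}\gtrsim(a/n)^4\,n^{-\gamma}.
\]
\end{theorem}

As $p\to\infty$, $\gamma$ tends to zero uniformly in $q$, and it is of order $1/p$ when $q\asymp p$. For $a\asymp n$, no estimator of polynomially bounded norm in $\cH$ therefore has a dimension-free rate. This includes $\hat F_\lambda$ for $\lambda\geq n^{-K}$, because $\lambda\|\hat F_\lambda\|_\cH^2\leq\|Y\|_n^2$.

\subsection{Extra-Trees}

We use the version of Extra-Trees described by \citet[Section~2.2]{DDD25}, with two standard stopping rules. There is no resampling. At a node of depth less than $d$, one draws $q$ coordinates uniformly without replacement and, for each of them, an independent threshold that is uniform on the corresponding side of the node. The candidate with the largest $\Delta_n$ is performed if $\Delta_n\geq\tau$. Otherwise the node is a leaf. The forest is infinite.

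Here $p$ and $q$ may grow with $n$, and constants do not depend on them. There are $s$ relevant variables, labelled $1,\dots,s$ and unknown to the algorithm. Define
\[
r=\max(1,\,q+s-p),\qquad r_*=\max(r,3),\qquad\delta=n^{-2/(r_*+6)} .
\]
A candidate set that contains a relevant variable contains at least $r$ of them.

\begin{enumerate}[label=$(A_1)$]
\item\label{A1} Assumption \ref{A0} holds with $X$ uniform and $p\leq n^B$. The integers $d\geq s$ are fixed. The function $f$ depends only on $x_1,\dots,x_s$, belongs to $\cW_s(B)$, and satisfies $|\partial_jf|\geq c_0$ for $j\leq s$. A candidate set contains exactly $r$ relevant variables with probability at least $c_0$.
\end{enumerate}
For a suitable $c_0$, the last condition holds if $p$ and $q$ are fixed. It also holds if $q=p$, with $r=s$, and if $p\to\infty$ and $q/p\to\rho\in(0,1)$, with $r=1$.

The next proposition describes the learned geometry. When $r\geq 4$, parts ii) and iii) show that accuracy $\delta^3$ costs a squared norm of order $\delta^{3-r}$, up to logarithms.

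\begin{proposition}\label{prop:geometry}
Assume \ref{A1}. With high probability, for all $\tau\in[(\log n)^3/n,1]$, the trees split only relevant variables, all leaves have volume at least $c\tau$, and the following holds.
\begin{enumerate}[i)]
\item $\kappa\lesssim1$ and $\chi\lesssim1/(n\tau)$.
\item If $\tau\leq c\delta$, there is $f_\delta\in\cH$ with $\|f_\delta-f\|^2+\|f_\delta-f\|_n^2\lesssim\delta^3$ and $\|f_\delta\|_\cH^2\lesssim\delta^{3-r_*}$.
\item For all $F\in\cH$ and $t\in(0,1)$, $\ \|F-f\|\geq c\,t^{3/2}-(\log n)^C\,t^{r/2}\|F\|_\cH$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:extra}
Assume \ref{A1}.
\begin{enumerate}[i)]
\item If $\lambda=\delta^{r_*}$ and $\delta^4\leq\tau\leq\delta^2$, then with high probability
\[
\|\hat F_\lambda-f\|^2\lesssim\delta^3=
\begin{cases}n^{-2/3}&\text{if }r\leq3,\\ n^{-6/(r+6)}&\text{if }r\geq4.\end{cases}
\]
\item Let $r\geq4$ and fix $\xi>0$. With high probability, for all $\lambda\geq n^{-2+\xi}$ and all $\tau\in[(\log n)^3/n,1]$ simultaneously,
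\[
\|\hat F_\lambda-f\|^2\gtrsim n^{-6/(r+6)} .
\]
\end{enumerate}
\end{theorem}

The loss for $r\geq4$ comes from the faces of the cube. A threshold at distance $t$ from a face has a score of order $t$, so it wins against $r-1$ relevant competitors with probability of order $t^{r-1}$. Functions of moderate norm are then nearly flat close to the faces.

\begin{remark}[Comparison with kernels that are not learned]\label{rk:fixed}
Take $p\geq2n$ and $q=\lceil p/3\rceil$. Part i) gives the rate $n^{-2/3}$ with $\lambda=n^{-2/3}$ and $\tau=n^{-1/2}$. Suppose instead that the kernel is chosen without the responses. The estimator then lies in a space of dimension at most $n$ that does not depend on $f$. Let $f=\sum_{j\in S}\pm(x_j-\frac12)$, with uniform signs and a uniform set $S$ of size $s$. The $p$ functions $x_j-\frac12$ are orthogonal with squared norm $1/12$, so the mean squared distance from $f$ to that space is at least $\frac s{12}(1-n/p)\geq s/24$. This is the usual dimension argument; see \citet{KMS20}.
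\end{remark}

\begin{example}[Irrelevant variables can improve the rate]
If $q=p=s\geq4$, the exponent is $6/(s+6)$. Append $s$ independent uniform covariates and keep $q=s$. Then $r=1$, and the error is at most $n^{-2/3}$ up to logarithms.
\end{example}

\section{Discussion}\label{sec:discussion}

The results separate two effects of data-dependence. Learning \emph{which variables} to split removes the dependence on the ambient dimension, and no fixed kernel can do this. Learning \emph{where} to split them concentrates the thresholds, and can make smooth functions expensive in $\cH$. The optimal exponent is obtained when some randomization keeps the thresholds spread out: small subsamples for CART, and small candidate sets for Extra-Trees.

Several cases are not settled. We have not optimized $\beta$, $\gamma$ or the logarithms. Theorem~\ref{thm:large} is informative only in large dimension, and the rate for intermediate subsample sizes is open. Theorem~\ref{thm:extra} assumes monotonicity and bounded depth, and its lower bound excludes the nearly unpenalized range $\lambda<n^{-2+\xi}$.

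\section{Proofs related to Section~\ref{sec:general}}\label{sec:proofs1}

We use repeatedly that, for $u_1,\dots,u_p,x\in[0,1]$ and $t\geq1/n$,
\begin{equation}\label{eq:hyp}
\frac{\1_{\{\prod_ju_j\leq t\}}}{t}\leq n\wedge\frac1{\prod_ju_j}\leq\prod_j\Big(n\wedge\frac1{u_j}\Big),
\qquad\int_0^1\Big(n\wedge\frac1{|u-x|}\Big)\rmd u\leq2+2\log n .
\end{equation}
We work on the event of Lemma~\ref{lem:rect} with $m=n$. On this event, every hyperrectangle satisfies
\begin{equation}\label{eq:vol}
\P_n(A)\lesssim|A|+1/n,\qquad\text{and}\qquad|A|\lesssim\P_n(A)\ \text{ if }\P_n(A)>0 .
\end{equation}

\begin{lemma}\label{lem:noise}
Assume \ref{A0}. With high probability, for all forests, all $G\in\cH$ and all $N\in[1,n]$,
\begin{align}
|\langle\eps,G\rangle_n|&\lesssim\sqrt{N/n}\,\|G\|+\sqrt{\kappa/(nN)}\,\|G\|_\cH,\label{eq:noise}\\
\|G\|&\leq C\|G\|_n+(\log n)^C\sqrt{\chi/n}\,\|G\|_\cH.\label{eq:transfer}
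\end{align}
\end{lemma}

\begin{proof}
We may assume that $N$ is a power of $2$. In one variable, let $E_k$ be the averaging operator over dyadic intervals of length $2^{-k}$, and let $D_0=E_0$ and $D_k=E_k-E_{k-1}$. The operator
\[
Q_N=\sum_{k_1+\dots+k_p\leq\log_2N}D_{k_1}\otimes\dots\otimes D_{k_p}
\]
is the orthogonal projection on the span of $d_N\lesssim N$ orthonormal tensor Haar functions $\varphi$, which satisfy $\sum\varphi^2\equiv d_N$. Each $\varphi$ is supported on a hyperrectangle $I$ with $|I|\geq1/N$, and equals $\pm|I|^{-1/2}$ on at most $2^p$ hyperrectangles that partition $I$. By Lemma~\ref{lem:rect} and \eqref{eq:vol}, $|\langle\eps,\varphi\rangle_n|\lesssim n^{-1/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:low}
|\langle\eps,Q_NG\rangle_n|\lesssim\sqrt{N/n}\,\|G\| .
\end{equation}

Next consider $e_A=\1_A-Q_N\1_A$ for a hyperrectangle $A$. The image under $D_k$ of the indicator of an interval is a step function bounded by $1$, with at most six jumps. Hence $|e_A|\lesssim1$, and $e_A$ is constant on each cell of a grid with $\lesssim1$ cells.

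Given $x$, let $K_j\leq\infty$ be the first level at which the dyadic interval containing $x_j$ has no endpoint of the $j$-th side of $A$ in its interior. Then $\omega_j(x,A)\leq2^{1-K_j}$, and the terms of $Q_N\1_A(x)$ with some $k_j>K_j$ vanish. If $\sum_jK_j\leq\log_2N$, the remaining terms telescope to $\1_A(x)$. It follows that
\[
U_A:=\{e_A\neq0\}\subset\{x:\omega(x,A)\leq2^p/N\}.
\]
By \eqref{eq:hyp}, $|U_A|\lesssim1/N$. Applying Lemma~\ref{lem:rect} and \eqref{eq:vol} to the grid cells that make up $U_A$, we get $\P_n(U_A)\lesssim1/N$ and $|\langle\eps,e_A\rangle_n|\lesssim(nN)^{-1/2}$.

Write $G=\E_\Pi\sum_Ac(A)\1_A$ with $\E_\Pi\sum_Ac(A)^2\P_n(A)=\|G\|_\cH^2$. Then
\[
G-Q_NG=\E_\Pi\sum_Ac(A)e_A,\qquad\E_\Pi\sum_A|c(A)|\leq\sqrt\kappa\,\|G\|_\cH .
\]
Together with \eqref{eq:low}, this proves \eqref{eq:noise}.

For \eqref{eq:transfer}, take the largest $N$ with $d_N\leq n/L$, so that $n/N\lesssim1$. We use the matrix Chernoff bound of \citet{Tro12}. For a sum of independent positive semi-definite $d_N\times d_N$ matrices of norm at most $R$, whose mean has least eigenvalue $\mu$, the least eigenvalue exceeds $\mu/2$ with probability at least $1-d_Ne^{-\mu/(8R)}$. Apply it to the Gram matrix of the Haar functions at the sample points, with $R=d_N$ and $\mu\geq c_0n$. With high probability, $\|\cdot\|\leq C\|\cdot\|_n$ on the range of $Q_N$, and so
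\[
\|G\|\leq C\|G\|_n+C\|G-Q_NG\|_n+\|G-Q_NG\| .
\]
By the Cauchy--Schwarz inequality,
\[
|(G-Q_NG)(x)|^2\lesssim\E_\Pi\Big[\sum_Ac(A)^2\P_n(A)\1_{U_A}(x)\Big]\ \E_\Pi\Big[\sum_A\frac{\1_{U_A}(x)}{\P_n(A)}\Big].
\]
The second factor is $\lesssim\chi$. The integral of the first, against $\rmd x$ or $\P_n$, is $\lesssim\|G\|_\cH^2/n$. This proves \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $F\in\cH$ and set
\[
D=\|F-f\|_n^2+\lambda\|F\|_\cH^2,\qquad S(G)^2=\|G\|_n^2+\lambda\|G\|_\cH^2,\qquad\hat G=\hat F_\lambda-F .
\]
From $F$ to $F+G$, the objective in \eqref{eq:ridge} changes by
\[
S(G)^2-2\langle\eps,G\rangle_n+2\langle F-f,G\rangle_n+2\lambda\langle F,G\rangle_\cH .
\]
The sum of the last two terms is at most $2\sqrt D\,S(G)\leq2D+S(G)^2/2$ in absolute value. Since $\hat G$ minimizes the change, every $G_0\in\cH$ satisfies
\begin{equation}\label{eq:basic}
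\tfrac12S(\hat G)^2+\Big[2\langle\eps,G_0\rangle_n-\tfrac32S(G_0)^2\Big]\leq4D+2\langle\eps,\hat G\rangle_n .
\end{equation}
This holds for every $\lambda>0$, and will be used again in Section~\ref{sec:proofs2}.

Take $G_0=0$. By \eqref{eq:transfer} and the condition on $\lambda$, $\|\hat G\|\leq CS(\hat G)$. The number $N=\sqrt{\kappa/\lambda}$ lies in $[1,n]$ because $\chi\geq\kappa/n$, and \eqref{eq:noise} gives $|\langle\eps,\hat G\rangle_n|\lesssim\sqrt{N/n}\,S(\hat G)$. Hence $S(\hat G)^2\leq16D+(\log n)^CN/n$. We conclude with $\|\hat F_\lambda-f\|\leq\|F-f\|+CS(\hat G)$.
\end{proof}

\section{Proofs related to Section~\ref{sec:models}}\label{sec:proofs2}

\begin{proof}[Proof of Proposition~\ref{prop:representation}]
In this proof, $a^{O(1)}$ denotes a constant times a power of $a$ whose exponent depends only on $p$. The idea is that, with probability polynomially small in $a$, the sample contains a tight cluster with nearly equal responses. CART first isolates the cluster, and then cuts it at thresholds that we can prescribe.

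\medskip\noindent\textbf{Step 1: localization.}
Let $1/\eta$ be an even integer with $C_1a\leq1/\eta\leq2C_1a$, where $C_1$ is a large constant. The functions $\cos^2(\frac\pi2(t/\eta-i))\1_{\{|t/\eta-i|\leq1\}}$, $0\leq i\leq1/\eta$, form a $C^1$ partition of unity on $[0,1]$. Multiplying $H$ by their tensor products writes it as a sum of $a^{O(1)}$ functions, and it suffices to treat one of them, say $H_0$. After reflecting some axes, $H_0$ is supported in $\prod_j[l_j,l_j+2\eta]$ with $0\leq l_j\leq1/2$. Integrating from the origin,
\begin{equation}\label{eq:expansion}
H_0(x)=\sum_{J\subset\{1,\dots,p\}}\int_{[0,1]^J}g_J(z)\,\1_{\{x_j\geq z_j,\ j\in J\}}\,\rmd z,\qquad g_J(z)=\partial_JH_0(z,0_{J^c}).
\end{equation}
Each $g_J$ is bounded by $a^{O(1)}$ and supported in $\prod_{j\in J}[l_j,l_j+2\eta]$. It vanishes unless $l_j=0$ for all $j\notin J$, and we consider only such sets $J$.

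\medskip\noindent\textbf{Step 2: a law for the cluster.}
Call the first $p+2$ observations the \emph{cluster}. Observation $p+1$ is the \emph{anchor} and observation $p+2$ is the \emph{guard}.

Consider first the responses $y_j=\zeta^j$ for $j\in J$ and $y_i=0$ for the other $i\leq p+2$, with $\zeta>0$ small. Let $j\in J$ and remove the points of $J$ that precede $j$, leaving $m$ points. A bipartition that puts $j$ in a group of size $m'$ decreases the sum of squares by $\zeta^{2j}(1/m'-1/m+O(\zeta))$. Isolating $j$ is therefore the unique best bipartition. These finitely many strict inequalities are stable under small perturbations, and invariant under shifts and scalings. So they hold on a nonempty relatively open subset $\mathcal Y_J$ of $\{y\in(-1,1)^{p+2}:\sum_iy_i=0\}$, which depends only on $p$ and $J$.

Let $\theta=\eta/(5a^2)$. Define a probability density $\pi_J$ for the cluster by the following independent choices.
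\begin{itemize}
\item The responses are $\bar y+\theta y_i$, with $\bar y$ uniform on $[0,\eta]$ and $y$ uniform on $\mathcal Y_J$.
\item The guard's covariates are uniform on $\prod_j(l_j+5\eta,l_j+6\eta)$.
\item For $j\in J$, draw $z_j$ uniformly on $[l_j+1/n,l_j+2\eta]$, then $X_{j,j}$ uniformly on $(l_j,z_j)$, and set $X_{p+1,j}=2z_j-X_{j,j}$. For $j\notin J$, $X_{p+1,j}$ is uniform on $(l_j,l_j+4\eta)$.
\item Every remaining coordinate $X_{i,j}$ is uniform on $(l_j+4\eta,l_j+5\eta)$.
\end{itemize}
By \ref{A0}, the true density $\pi$ of the cluster is at least $c$ on the support of $\pi_J$. Hence
\begin{equation}\label{eq:ratio}
\pi_J/\pi\leq a^{O(1)}\prod_{j\in J}(z_j-l_j)^{-1}.
\end{equation}

Let $\mathcal O$ be the event that each of the other $a-p-2$ observations has $|Y_i|>2\eta$ and $X_{i,j}\notin[l_j,l_j+6\eta]$ for all $j$. For $C_1$ large, $\mathbb P(\mathcal O)\geq1/2$. In Steps 3 and 4, $\mathcal O$ holds and the cluster is drawn from $\pi_J$. Its points are then consecutive along every coordinate.

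\medskip\noindent\textbf{Step 3: the cluster is not cut before it is alone.}
Consider a node with $m$ points that contains the cluster and at least one other point. Order them along the chosen coordinate. Let $S_i$ be the partial sums of the centered responses and let $b_i=i(m-i)/m$. Splitting after the $i$-th point decreases the sum of squares by $S_i^2/b_i$. If $\Gamma^2$ is the largest decrease, then $|S_i|\leq\Gamma\sqrt{b_i}$ for $0\leq i\leq m$.

Suppose that the optimal split separates two cluster points, of ranks $i$ and $i+1$. Their responses differ by at most $2\theta$, so
\[
\Gamma\sqrt{b_i}=|S_i|\leq\frac{|S_{i-1}|+|S_{i+1}|}2+\theta\leq\Gamma\sqrt{b_i-1/m}+\theta .
\]
Since $b_i\leq m/4$, this gives $\Gamma\leq m^{3/2}\theta$. On the other hand, two responses in the node differ by at least $\eta/2$. Some centered response is then at least $\eta/4$ in absolute value, some $|S_i|$ is at least $\eta/8$, and $\Gamma\geq\eta/(4\sqrt m)$. The two bounds contradict the choice of $\theta$.

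The tree therefore has a node $[v,w\rangle$ that contains exactly the cluster. Splits that do not cut the cluster have scores that depend on it only through $\bar y$, and the largest coordinates in the cluster are those of the guard. So $w$ is determined by $\bar y$, the guard's covariates, the other observations and the randomization above this node. In particular, $w$ is independent of $z$ and its law does not depend on $J$. Moreover $w_j>l_j+5\eta$ for all $j$. For $j\notin J$ we have $v_j=0$, because no other point lies below the cluster in that coordinate.

\medskip\noindent\textbf{Step 4: the cluster is then cut at $z$.}
Let $j$ be the smallest element of $J$. Along coordinate $j$, point $j$ comes first and the anchor comes second. Along any other coordinate, point $j$ lies between the anchor and the guard. If coordinate $j$ is a candidate, the unique best split is thus on that coordinate, at the midpoint $z_j$. The same argument applies in the upper child to the next element of $J$, and so on.

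Let $\mathcal C_J$ be the event that the required coordinate is a candidate at each of these nodes. Given the sample and the randomization above $[v,w\rangle$, it has probability $(q/p)^{|J|}$. On $\mathcal C_J$, the tree has the node
\[
A_J=\{x\in[0,w\rangle:\ x_j\geq z_j\text{ for all }j\in J\}.
\]

\medskip\noindent\textbf{Step 5: leaf values.}
Return to the true law of the sample, with $z_j=(X_{j,j}+X_{p+1,j})/2$, and define
\[
T=\sum_J\frac{\1_{\mathcal O}}{\mathbb P(\mathcal O)}\,\frac{\pi_J}{\pi}\,\frac{\1_{\mathcal C_J}}{(q/p)^{|J|}}\,(2\eta-1/n)^{|J|}\,g_J(z)\,\1_{A_J},
\]
where the densities are evaluated at the cluster. This is a combination of indicators of nodes, so it is constant on the leaves. By Steps 3 and 4, $\E[T(x)]$ is the product of two factors. The first is the probability that $x\in[0,w\rangle$, under the law of $w$ from Step 3. It equals $1$ on the support of $H_0$. The second is the right-hand side of \eqref{eq:expansion} restricted to $z_j\geq l_j+1/n$, which is within $a^{O(1)}/n$ of $H_0(x)$. This proves the first claim. By \eqref{eq:ratio},
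\[
\E\|T\|_\infty^2\leq a^{O(1)}\sum_J\int\frac{\pi_J}{\pi}\,\pi_J\leq a^{O(1)}(\log n)^p ,
\]
which is the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:breiman}]
Let $H\in\cW_p(1)$. Put each subsample in random order, give each tree the leaf values of Proposition~\ref{prop:representation}, and set $F=\E_\Pi[T]$. An ordered subsample consists of $a$ independent observations. By \eqref{eq:norm}, $\E\|F\|_\cH^2\leq\E\|T\|_\infty^2$.

If $M=\infty$, then $F(x)$ is a U-statistic of order $a$, so its variance is at most $(a/n)\E[T(x)^2]$ \citep{Hoe48}. At $x=X_i$, the subsamples that omit $i$ form a U-statistic independent of $X_i$, and the others have total weight $a/n$. A finite $M$ adds at most $\E\|T\|_\infty^2/M$ to the mean squared error. Thus
\[
\E\big[\|F-H\|^2+\|F-H\|_n^2\big]\lesssim a^{2\beta_0+1}(1/n+1/M).
\]

We next bound $\kappa$. Let $h_j$ be the smallest gap between the $j$-th coordinates of the subsample. Since thresholds are midpoints, every leaf has $\ell_j\geq h_j/2$. By \eqref{eq:vol} and \eqref{eq:hyp}, with high probability
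\[
\kappa\lesssim a\,\E_\Pi\prod_j(n\wedge h_j^{-1}).
\]
Summing over the at most $a^{2p}$ choices of pairs that realize the gaps, and using \eqref{eq:hyp} again, the expectation of the right-hand side is $\lesssim a^{2p+1}$.

Let $\beta=2\max(\beta_0,p)+1$. By Markov's inequality, with high probability,
\[
\|F-H\|^2+\|F-H\|_n^2+\lambda\|F\|_\cH^2\lesssim a^\beta n^{-2/3},\qquad\chi\leq\kappa\lesssim a^\beta\leq n^{1/4}.
\]
Theorem~\ref{thm:oracle} applies, and i) follows by taking $H=f/B$ and rescaling.

For ii), apply the same bounds, after rescaling, to a fixed polynomial $H$. The term $\|H-f\|_n^2$ converges in probability to a limit that is at most $\|H-f\|^2/c_0$. Hence $\|\hat F_\lambda-f\|^2\leq C\|H-f\|^2+o(1)$ with high probability, where $C$ does not depend on $H$. Polynomials are dense in $L^2$, which concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
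Let $k=\lceil(\gamma/28)\log_2n\rceil$ and $h=2^{-k}$. Call a subsample \emph{typical} if it satisfies the conclusions of Lemma~\ref{lem:rect} with $m=a$. By Markov's inequality, with high probability the other subsamples have $\mathbb P_\Pi$-probability at most $e^{-L/2}$.

\medskip\noindent\textbf{Step 1: the first splits are nearly dyadic.}
In a tree with a typical subsample, follow the path of a point $x$, and let $k_j$ count the splits of coordinate $j$. Stop as soon as $a|A|<h^{-6}$ or $\max_jk_j=k$. Before this time, Lemma~\ref{lem:rect} gives
\[
\sqrt{\Delta_a(j,u)/|A|}=\tfrac12\ell_j\sqrt{u(1-u)}+O(\sqrt L\,h^3).
\]
The chosen split $(j,u)$ thus satisfies $2\ell_j\sqrt{u(1-u)}\geq\ell_i-C\sqrt L\,h^3$ for each candidate coordinate $i$. Taking $i=j$ gives $\ell_j|u-\frac12|\lesssim h^{3/2}$. By induction, the endpoints of the $j$-th side stay within $o(h)$ of those of a dyadic interval of length $2^{-k_j}$. Taking $i$ arbitrary then shows that $k_j$ is minimal among the candidates. The volume is $(1+o(1))2^{-\sum_jk_j}$, so we stop after at most $\log_2n$ steps.

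Call $x$ \emph{good} for a tree if the subsample is typical and we stop with $\max_jk_j<k$. Let $z=1+p/q$ and $\Phi=\sum_{|S|=q}z^{\sum_{i\in S}k_i}$, where $S$ ranges over sets of coordinates. Splitting $j$ increases $\Phi$ by $(z-1)\sum_{S\ni j}z^{\sum_{i\in S}k_i}$. This increment is smallest for the coordinates with the smallest count, and its average over all $j$ is $(z-1)(q/p)\Phi=\Phi$. So the expectation of $\Phi$ at most doubles at each step. When a count reaches $k$, all $q$ candidates have count at least $k-1$, and $\Phi\geq z^{q(k-1)}$. Therefore, for every $x$,
\begin{equation}\label{eq:bad}
\mathbb P_\Pi(x\text{ is not good})\leq e^{-L/2}+\binom pq\,n\,z^{-q(k-1)}\leq Cn^{-2K-5}.
\end{equation}

\medskip\noindent\textbf{Step 2: the later splits have few possible thresholds.}
On the path of a good point, the node at which we stop has $\ell_1\geq h$. This node and its descendants therefore satisfy $\prod_{j\geq2}\ell_j\leq v:=h^{-7}/a$. Their thresholds on the first coordinate are of the form $(X_{i,1}+X_{i',1})/2$, with $i$ and $i'$ in
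\[
\mathcal I(x_{-1})=\Big\{i\leq n:\ \prod_{j\geq2}|X_{i,j}-x_j|\leq v\Big\}.
\]
By \eqref{eq:hyp} and Markov's inequality, with high probability $\mathcal I(x_{-1})$ has $\lesssim nv$ elements for all $x_{-1}$ in a set of measure at least $1/2$.

Fix such an $x_{-1}$. Remove from $[0,1]$ these midpoints and the $h/4$-neighborhoods of the multiples of $h$. There remain $m\lesssim(nv)^2$ intervals, of total length $1/2$. If $x_1,x_1'$ lie in the same interval and $(x_1,x_{-1})$ is good for a tree, then $(x_1',x_{-1})$ follows the same path in that tree.

\medskip\noindent\textbf{Step 3: conclusion.}
Let $\|F\|_\cH\leq n^K$, let $T$ attain the minimum in \eqref{eq:norm}, and set $F_1(x)=\E_\Pi[T(x)\1_{\{x\text{ good}\}}]$. By Step 2, $F_1(\cdot,x_{-1})$ is constant on each remaining interval $I$, while $f$ has slope $1$. By convexity, $\sum_I|I|^3/12\geq c/m^2$. Hence
\[
\|F_1-f\|^2\gtrsim(nv)^{-4}\geq c\,(a/n)^4n^{-\gamma}\geq c\,n^{-4}.
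\]
By the Cauchy--Schwarz inequality, \eqref{eq:bad} and \eqref{eq:vol}, we have $\|F-F_1\|^2\leq Cn^{-2K-5}\E_\Pi\|T\|^2\lesssim n^{-5}$, which is negligible in comparison.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Apply Lemma~\ref{lem:rect} to the $s$ relevant coordinates, alone and together with each single irrelevant coordinate. Since $p\leq n^B$, a union bound shows that all these conclusions hold with high probability. At every node $A$ cut only along relevant coordinates, all candidates then satisfy $|\sqrt{\Delta_n}-\sqrt\Delta|=o(\sqrt\tau)$. Under \ref{A1}, the means of $f$ in the two children differ by $\asymp\ell_j$ if $j\leq s$, and are equal otherwise. So
\[
\Delta(j,u)\asymp|A|\,\bar u\,\ell_j^2\quad(j\leq s),\qquad\Delta(j,u)=0\quad(j>s).
\]
A split that is performed has $\Delta\geq\tau/2$. By induction, only relevant variables are split. Each split has $|A|\bar u\geq c\tau$, and hence $\bar u\geq1/n$. All nodes have volume at least $c\tau$, and so $\P_n(A)\asymp|A|$. From now on we work on $[0,1]^s$.

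Let $\psi_A(j,u)\,\rmd u$ be the probability that the node $A$, of depth less than $d$, is split at $(j,u)$. Clearly $\psi_A\leq1$. If $(j,u)$ is performed, each competitor has a population score of at most $2\Delta(j,u)$. At least $r-1$ competitors are relevant, and their thresholds are independent. Therefore
\begin{equation}\label{eq:psi-up}
\psi_A(j,u)\leq C\max_S\prod_{i\in S}\min\big(1,\bar u\,\ell_j^2/\ell_i^2\big),
\end{equation}
where $S$ ranges over the sets of $r-1$ relevant variables other than $j$.

Conversely, suppose that $j\leq s$, $\ell_j=1$ and $|A|\bar u\geq C\tau$. With probability at least $c_0r/s$, the candidate set contains $j$ and exactly $r-1$ other relevant variables. If their thresholds satisfy $\bar u_i\leq c\bar u$, their population scores are at most $\Delta(j,u)/4$, and $(j,u)$ is performed. In this case,
\begin{equation}\label{eq:psi-low}
\psi_A(j,u)\geq c\,\bar u^{\,r-1}.
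\end{equation}

\medskip\noindent\emph{Proof of i).}
A leaf is specified by a sequence of at most $d$ coordinates and left or right turns, together with the relative thresholds. There are at most $C$ such sequences. Since $\psi_A\leq1$, it suffices to bound expectations for one fixed sequence with independent uniform relative thresholds. The volume is then a product of at most $d$ independent uniform variables, and \eqref{eq:hyp} gives $\kappa\lesssim1$.

Likewise, a threshold $\zeta$ drawn in an interval of length $\ell$ satisfies $\E[n\wedge|\zeta-x_j|^{-1}]\lesssim n\wedge\ell^{-1}$ conditionally on the interval, and $\ell$ is a product of at most $d$ independent uniform variables. Hence $\E[n\wedge\omega_j(x,A)^{-1}]\lesssim1$. Different coordinates are independent, so \eqref{eq:hyp} gives $\mathbb P(\omega(x,A)\leq t)\lesssim t$ for $t\geq1/n$. Since leaves have $\P_n(A)\geq c\tau$, we obtain $\chi\lesssim1/(n\tau)$.

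\medskip\noindent\emph{Proof of ii).}
Let $I(z)=[0,z)$ for $z<1/2$ and $I(z)=[z,1]$ otherwise. Let $A_J(z)=\{x:x_j\in I(z_j),\ j\in J\}$, which has volume $\prod_{j\in J}\bar z_j$. Integrating from the center of the cube gives
\[
f=\sum_{J\subset\{1,\dots,s\}}\int_{[0,1]^J}g_J(z)\1_{A_J(z)}\,\rmd z,\qquad|g_J|\leq B .
\]
Define $f_\delta$ by restricting the integrals to $|A_J(z)|\geq\delta$. If $x\in A_J(z)$, then $\bar x_j\leq\bar z_j$ for $j\in J$. By \eqref{eq:hyp},
\[
|f(x)-f_\delta(x)|\lesssim\delta\sum_J\1_{\{\prod_{j\in J}\bar x_j<\delta\}},\qquad\text{and so}\qquad\|f-f_\delta\|^2\lesssim\delta^3 .
\]
As $f_\delta$ is deterministic, Markov's inequality gives the same bound for $\|f-f_\delta\|_n^2$ with high probability.

Consider the event that the tree splits the coordinates of $J$ in increasing order, starting at the root and continuing each time in the smaller child. On this event, $A_J(z)$ is a node, where $z$ is the vector of thresholds. By \eqref{eq:psi-low}, the sub-probability density $\psi_J$ of $z$ satisfies $\psi_J(z)\geq c|A_J(z)|^{r-1}$ whenever $|A_J(z)|\geq\delta$. Let $T_J=g_J(z)\psi_J(z)^{-1}\1_{A_J(z)}$ if the event occurs and $|A_J(z)|\geq\delta$, and let $T_J=0$ otherwise. Then $f_\delta=\E_\Pi\sum_JT_J$, and \eqref{eq:norm} gives
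\[
\|f_\delta\|_\cH^2\leq C\sum_J\int_{|A_J(z)|\geq\delta}|A_J(z)|^{2-r}\,\rmd z
\leq C\delta^{3-r_*}\sum_J\int_{|A_J(z)|\geq\delta}\frac{\rmd z}{|A_J(z)|}\lesssim\delta^{3-r_*}.
\]

\medskip\noindent\emph{Proof of iii).}
Draw $x_{-1}$ uniformly and follow the path of the point $(0,x_{-1})$. At the current node, set
\[
\rho_i=\ell_1/\ell_i,\qquad\Phi=\ell_1^{-r}\prod_{i=2}^s\max(1,\rho_i)^2 .
\]
A split $(j,u)$ with $j\geq2$ multiplies $\ell_j$ by $u$ with probability $u$, and by $1-u$ otherwise. It therefore multiplies $\Phi$ by at most $2/\bar u$ on average. A split $(1,u)$ multiplies $\Phi$ by $u^{-r}\prod_{i\geq2}m_i$, where $m_i=\max(1,u\rho_i)^2/\max(1,\rho_i)^2\leq1$. Checking the cases $\rho_i\leq1$, $1<\rho_i\leq1/u$ and $\rho_i>1/u$ shows that
\[
m_i\,\min(1,u\rho_i^2)\leq u .
\]
By \eqref{eq:psi-up}, the multiplier times $\psi_A(1,u)$ is thus at most $C/u$. Integrating over $\bar u\geq1/n$, each step multiplies the expectation of $\Phi$ by at most $C\log n$. Writing $\ell_1(x_{-1})$ for the first side of the leaf that contains $(0,x_{-1})$, we conclude by Markov's inequality that
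\[
\int\mathbb P_\Pi\big(\ell_1(x_{-1})\leq t\big)\,\rmd x_{-1}\leq(C\log n)^d\,t^r .
\]
The integrand is then $\lesssim t^r$ on a set $\mathcal X$ of measure at least $1/2$.

Let $T$ attain the minimum in \eqref{eq:norm}, and write $F=F_1+F_2$ with $F_2(x)=\E_\Pi[T(x)\1_{\{\ell_1(x_{-1})\leq t\}}]$. On $[0,t)\times\mathcal X$, the function $F_1$ does not depend on $x_1$. Since $|\partial_1f|\geq c_0$, the integral of $(F_1-f)^2$ over this set is at least $c_0^2t^3/24$. By the Cauchy--Schwarz inequality, the integral of $F_2^2$ over the same set is $\lesssim t^r\,\E_\Pi\|T\|^2\leq Ct^r\|F\|_\cH^2$. The triangle inequality proves iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
All functions in $\cH$ depend only on the relevant variables. Since Theorem~\ref{thm:oracle} and Lemma~\ref{lem:noise} hold for all forests simultaneously, we may apply them in dimension $s$. Let $\lambda_*=\delta^{r_*}$, so that $\lambda_*^{-1/2}/n=\delta^3$.

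For i), Proposition~\ref{prop:geometry} gives $\chi/n\lesssim n^{-2}\delta^{-4}=\lambda_*\delta^2$, so Theorem~\ref{thm:oracle} applies with $\lambda=\lambda_*$. With $F=f_\delta$, each of its terms is $\lesssim\delta^3$.

We turn to ii), where $r_*=r$. If $\tau>c\delta$, every leaf has $\ell_1\geq c\delta$. No function in $\cH$ then depends on $x_1$ in the strip $\{x_1<c\delta\}$, and the error is at least $c\delta^3$. We may therefore assume that $\tau\leq c\delta$. We may also assume that $\|\hat F_\lambda-f\|^2\leq\delta^3$, since otherwise there is nothing to prove. We use \eqref{eq:basic} with $F=f_\delta$. Setting $R=\delta^{(3-r)/2}$, we have
\begin{equation}\label{eq:sizes}
\|\hat G\|^2\lesssim\delta^3=\lambda_*R^2,\qquad D\lesssim(\lambda_*+\lambda)R^2 .
\end{equation}
Let $\Lambda$ be a large power of $\log n$, to be chosen in the first case below.

\medskip\noindent\textbf{Case 1: $n^{-2+\xi}\leq\lambda\leq\lambda_*/\Lambda$.}
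We show that the estimator fits too much noise for \eqref{eq:sizes} to hold. Let $N=\lceil\lambda^{-1/2}\rceil$, so that $n^{2/5}\leq N\leq2n^{1-\xi/2}$ and $N/n\geq\sqrt\Lambda\,\delta^3$. Divide $[1/4,3/4]$ into $N$ equal intervals, and let $b_1,\dots,b_N$ be the tent functions of $x_1$, of height $1$, supported on them.

Given the covariates, the variables $\langle\eps,b_i\rangle_n$ are independent centered Gaussians. By Lemma~\ref{lem:rect}, their standard deviations are at least $c(nN)^{-1/2}$. By Hoeffding's inequality, at least $N/4$ of their absolute values exceed their medians, except with probability $e^{-N/8}$. With high probability this holds for all $N$ in the above range. The function
\[
G_1=\sqrt{N/n}\,\sum_{i=1}^N\operatorname{sign}\big(\langle\eps,b_i\rangle_n\big)\,b_i
\]
then satisfies $\langle\eps,G_1\rangle_n\geq cN/n$ and $\|G_1\|_n^2\leq N/n$. Moreover, $G_1=\int_{1/4}^{3/4}G_1'(z)\1_{\{x_1\geq z\}}\rmd z$, and by \eqref{eq:psi-low} the root is split at $(1,z)$ with density at least $c$ on $[1/4,3/4]$. As for $f_\delta$, this gives $\|G_1\|_\cH^2\leq CN^3/n$. Hence $S(G_1)^2\leq CN/n$.

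Take for $G_0$ a small constant multiple of $G_1$. Then \eqref{eq:basic} gives, for a constant $c_1>0$,
\[
\tfrac12S(\hat G)^2+c_1N/n\leq4D+2\langle\eps,\hat G\rangle_n .
\]
Apply \eqref{eq:noise} with $\Lambda_1N$ in place of $N$, where $\Lambda_1$ is a power of $\log n$. Since $\kappa\lesssim1$ and $\|\hat G\|_\cH\leq NS(\hat G)$,
\[
|\langle\eps,\hat G\rangle_n|\lesssim\sqrt{\Lambda_1N/n}\,\|\hat G\|+\sqrt{N/(\Lambda_1n)}\,S(\hat G).
\]
Choose $\Lambda_1$ so large that the second term contributes at most $\frac12S(\hat G)^2+c_1N/(2n)$ to $2\langle\eps,\hat G\rangle_n$. Using \eqref{eq:sizes}, we are left with $N/n\lesssim\delta^3+\sqrt{N/n}\,\delta^{3/2}$, that is, $N/n\lesssim\delta^3$. The implied factor does not depend on $\Lambda$. For $\Lambda$ large this contradicts $N/n\geq\sqrt\Lambda\,\delta^3$, so this case does not occur.

\medskip\noindent\textbf{Case 2: $\lambda\geq\lambda_*/\Lambda$.}
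Take $G_0=0$ in \eqref{eq:basic} and $N=\lambda_*^{-1/2}$ in \eqref{eq:noise}, so that $(nN)^{-1/2}=\lambda_*R$. With \eqref{eq:sizes}, this gives
\[
\lambda\|\hat G\|_\cH^2\lesssim\lambda R^2+\lambda R\,\|\hat G\|_\cH ,
\]
and hence $\|\hat F_\lambda\|_\cH\lesssim R$. By Proposition~\ref{prop:geometry} iii),
\[
\|\hat F_\lambda-f\|\geq t^{3/2}\Big(c-(\log n)^C(t/\delta)^{(r-3)/2}\Big).
\]
Since $r>3$, we can take for $t$ the number $\delta$ divided by a large power of $\log n$. We obtain $\|\hat F_\lambda-f\|^2\gtrsim\delta^3$. None of the events used depends on $\lambda$ or $\tau$, which completes the proof.
\end{proof}

\appendix
\section{Concentration over hyperrectangles}

Let $\P$ be the law of $X$, and let $f_A$ be the mean of $f(X)$ given $X\in A$.

\begin{lemma}\label{lem:rect}
Assume \ref{A0} with $p$ fixed, and consider $m\leq n$ independent observations. With probability at least $1-e^{-L}$, all hyperrectangles $A$ satisfy
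\[
\big|\sqrt{\P_m(A)}-\sqrt{\P(A)}\big|\leq C\sqrt{L/m},\qquad
\big|\P_m[\eps\1_A]\big|+\big|\P_m[(f-f_A)\1_A]\big|\leq C\sqrt{\P_m(A)L/m},
\]
and all their splits satisfy $|\sqrt{\Delta_m}-\sqrt\Delta|\leq C\sqrt{L/m}$.
\end{lemma}

\begin{proof}
Let $g$ be one of the nonnegative functions $1$ and $f+B$. For a fixed $A$, Bernstein's inequality gives, with probability at least $1-2e^{-2L}$,
\[
|(\P_m-\P)[g\1_A]|\leq C\big(\sqrt{\P(A)L/m}+L/m\big).
\]
Take a union bound over the at most $(m+1)^{2p}$ hyperrectangles with corners on the grid of mesh $1/m$. Any hyperrectangle lies between two of these, the inner one possibly empty, whose probabilities differ by at most $C/m$. The inequality thus extends to all $A$.

The case $g=1$ gives the first claim. Both cases together bound $|\P_m[(f-f_A)\1_A]|$ by $C(\sqrt{\P_m(A)L/m}+L/m)$. When $\P_m(A)\leq L/m$, we use the trivial bound $2B\P_m(A)$ instead. For the noise, condition on the covariates and apply a Gaussian tail bound to each of the at most $(m+1)^{2p}$ subsets of the sample cut out by hyperrectangles. The total failure probability is at most $6(m+1)^{2p}e^{-2L}\leq e^{-L}$.

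Finally, let $\phi(x,y)=xy/\sqrt{x^2+y^2}$, so that
\[
\sqrt{\Delta_m}=\phi\big(\sqrt{\P_m(A_0)},\sqrt{\P_m(A_1)}\big)\,|\bar Y_{A_0}-\bar Y_{A_1}| .
\]
Since $\phi(x,y)\leq\min(x,y)$, replacing $\bar Y_{A_i}$ by $f_{A_i}$ changes this by at most $C\sqrt{L/m}$. Since $\phi$ is $1$-Lipschitz in each variable and $f$ is bounded, the same is true of then replacing $\P_m$ by $\P$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.48316(2026)]{Refit}
\emph{Refit or average? Joint and separate ridge fits on the same randomly grown trees}. Preprint, arXiv:2612.48316.

\bibitem[Breiman(2001)]{Bre01}
L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

\bibitem[B\"uhlmann and Yu(2002)]{BY02}
P.~B\"uhlmann and B.~Yu. Analyzing bagging. \emph{Annals of Statistics}, 30:927--961, 2002.

\bibitem[Chi et~al.(2022)]{CVFL22}
C.-M.~Chi, P.~Vossler, Y.~Fan and J.~Lv. Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics}, 50:3415--3438, 2022.

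\bibitem[Dagdoug et~al.(2025)]{DDD25}
M.~Dagdoug, C.~Dombry and J.-J.~Duchamps. An RKHS perspective on tree ensembles. arXiv:2512.00397, 2025.

\bibitem[Dalalyan et~al.(2017)]{DHL17}
A.~Dalalyan, M.~Hebiri and J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23:552--581, 2017.

\bibitem[Davies and Ghahramani(2014)]{DG14}
A.~Davies and Z.~Ghahramani. The random forest kernel and other kernels for big data from random partitions. arXiv:1402.4293, 2014.

\bibitem[Fayyad and Irani(1992)]{FI92}
U.~Fayyad and K.~Irani. On the handling of continuous-valued attributes in decision tree generation. \emph{Machine Learning}, 8:87--102, 1992.

\bibitem[Friedman and Popescu(2003)]{FP03}
J.~Friedman and B.~Popescu. Importance sampled learning ensembles. Technical report, Stanford University, 2003.

\bibitem[Geurts et~al.(2006)]{GEW06}
P.~Geurts, D.~Ernst and L.~Wehenkel. Extremely randomized trees. \emph{Machine Learning}, 63:3--42, 2006.

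\bibitem[Hoeffding(1948)]{Hoe48}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Kamath et~al.(2020)]{KMS20}
P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem[Ki and Guntuboyina(2026)]{KG26}
D.~Ki and A.~Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.

\bibitem[McCartan and Huang(2026)]{MH26}
C.~McCartan and M.~Huang. Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844, 2026.

\bibitem[Mei et~al.(2026)]{MFLL26}
T.~Mei, Y.~Fan, M.~Leng and J.~Lv. CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675, 2026.

\bibitem[Peres et~al.(2015)]{PTW15}
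Y.~Peres, K.~Talwar and U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures \& Algorithms}, 47:760--775, 2015.

\bibitem[Rahimi and Recht(2008)]{RR08}
A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. In \emph{NIPS}, 2008.

\bibitem[Ren et~al.(2015)]{RCWS15}
S.~Ren, X.~Cao, Y.~Wei and J.~Sun. Global refinement of random forest. In \emph{CVPR}, 2015.

\bibitem[Schuler et~al.(2024)]{SHL24}
A.~Schuler, A.~Hagemeister and M.~van der Laan. Highly adaptive ridge. Preprint, 2024.

\bibitem[Scornet(2016)]{Sco16}
E.~Scornet. Random forests and kernel methods. \emph{IEEE Transactions on Information Theory}, 62:1485--1500, 2016.

\bibitem[Scornet et~al.(2015)]{SBV15}
E.~Scornet, G.~Biau and J.-P.~Vert. Consistency of random forests. \emph{Annals of Statistics}, 43:1716--1741, 2015.

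\bibitem[Stone(1982)]{Sto82}
C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053, 1982.

\bibitem[Tan et~al.(2022)]{TAY22}
Y.~S.~Tan, A.~Agarwal and B.~Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. In \emph{AISTATS}, 2022.

\bibitem[Tropp(2012)]{Tro12}
J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Vu et~al.(2025)]{VKWW25}
B.~D.~Vu, J.~Kapar, M.~Wright and D.~S.~Watson. Autoencoding random forests. arXiv:2505.21441, 2025.

\bibitem[Vu and Watson(2026)]{VW26}
B.~D.~Vu and D.~S.~Watson. Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841, 2026.

\end{thebibliography}
\end{document}
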